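\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\var}{\mathop{\rm var}\nolimits}
\newcommand{\sd}{\mathop{\rm sd}\nolimits}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\head}[1]{\bigskip\par\noindent{\bf #1}\ }
\newcommand{\pf}{\bigskip\par\noindent{\sc Proof.\ }}
\newcommand{\done}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{A General Limitation on Classical and Quantum Samplers
that Use a Reversible Proposal as a Black Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Metropolis algorithm is known to need at least of order $\var(H)$ steps to
decorrelate, where $H$ is the energy of the target relative to the measure for
which the proposal is reversible. We extend this limitation beyond Metropolis
algorithms. On a finite state space, consider any algorithm that sees the
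proposal only by calling it, and that outputs one sample with small error
whenever the edge weights of the proposal are within a fixed factor of their
nominal values. We prove that, for every reversible proposal and large
$\var(H)$, it needs at least of order $\var(H)$ calls if it is classical and
$\var(H)^{1/2}$ calls if it is quantum. The error allowed depends only on that
factor and on the kurtosis of $H$. Conversely, for a uniform reference measure
and every energy function, we construct a proposal for which these numbers of
calls suffice at any fixed error.
\end{abstract}

\clearpage

In 1993 Caracciolo, Pelissetto and Sokal (CPS) \cite{CPS} found an obstruction
common to all algorithms of Metropolis type \cite{Metropolis}. If the proposal
is reversible for $\pi^{(0)}$ and the target is $\pi=\pi^{(0)}e^{-H}$, then the
autocorrelation time of $H$ is at least $(e^2/4)\var(H)-\frac12$. Their proof
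uses the acceptance rule and the reversibility of the resulting chain. One might
therefore hope to do better by using the same proposal in another way: with
tempering, with a population of walkers, with memory, or on a quantum computer.

In this note we determine how much can be gained as long as the proposal is
used as a black box. Classically the cost of one sample is still at least of
order $\var(H)$, and on a quantum computer it is at least of order
$\var(H)^{1/2}$, provided that the error is below a threshold which we give
explicitly (Theorem~1). When $\pi^{(0)}$ is uniform, these orders suffice for
every energy function, with a suitable proposal (Theorem~2).

The closest results known to us restrict either the algorithm or the instance.
Pozza and Zanella \cite{PZ} show that a reversible chain which selects among $m$
proposals has at most $m$ times the spectral gap of the corresponding Metropolis
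chain. Webber, Aristoff and Simpson \cite{WAS} bound the asymptotic variance of
weighted-ensemble splitting. Lower bounds against arbitrary algorithms are known
for log-concave sampling \cite{Chewi} and for estimating partition functions
from exact Gibbs samples \cite{partition}, but these are worst-case bounds,
proved on specially built instances. Theorem~1 allows an arbitrary algorithm and,
like the CPS bound, applies to each given proposal and energy.

We first fix the setting. Let $S$ be a finite set, and let $P^{(0)}=\{p_{xy}\}$
be an irreducible transition matrix, reversible for the probability measure
$\pi^{(0)}$. Thus the edge weights $c_{xy}=\pi^{(0)}_xp_{xy}$ are symmetric. Let
$\pi>0$ be a probability measure and put $H=-\log(\pi/\pi^{(0)})$. Means
$\av{\cdot}$, variances and standard deviations $\sd(\cdot)$ refer to $\pi$
unless another measure is shown.

The Metropolis rule $\min(1,e^{-\Delta H})$ mentions neither $P^{(0)}$ nor
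$\pi^{(0)}$. If the proposal is replaced by another reversible one, the algorithm
samples the new reference measure times $e^{-H}$. We ask a general algorithm to
have this property for nearby proposals only. Fix a tolerance $\eta\in(0,1]$.
For a symmetric function $g\colon S\times S\to[0,1]$, replace $c_{xy}$ by
$c_{xy}(1+\eta g_{xy})$. This gives the proposal
\begin{equation}\label{neighbor}
 q_{xy}=\frac{p_{xy}(1+\eta g_{xy})}{w_x}\,,\qquad
 w_x=1+\eta B_x\,,\qquad B_x=\sum_y p_{xy}g_{xy}\,.
\end{equation}
It is reversible for $\pi^{(0)}w$, so its target is
\begin{equation}
 \pi^g_x=\pi_xw_x/\av{w}\,.
\end{equation}
We call these proposals the \emph{neighbors} of $P^{(0)}$; the choice $g=0$ gives
$P^{(0)}$ itself. Since all weights change by factors in $[1,2]$, the Metropolis
spectral gap of a neighbor is within a factor 2 of that of $P^{(0)}$.

A \emph{sampler} knows $S$, $H$, $P^{(0)}$ and $\eta$, and has unlimited memory
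and computing power. In particular it can draw from $\pi$ free of charge. It
learns about $g$ only by calling the proposal, and it must output one state. It
has \emph{error} $\epsilon$ if, for every $g$, the law of its output is within
$\epsilon$ of $\pi^g$ in total variation. There are two kinds.

A \emph{classical} sampler may name any state $x$, chosen in the light of all
that has gone before, and receives a fresh draw from $q_{x\,\cdot}$. It must halt
almost surely. Its \emph{cost} $N$ is the expected number of calls when $g=0$.

A \emph{quantum} sampler is a circuit with $N$ calls, possibly controlled, to
\begin{equation}\label{oracle}
 U=\sum_x\ket{x}\bra{x}\otimes\bigl(1-2\ket{v_x}\bra{v_x}\bigr),\qquad
 \ket{v_x}=\frac1{\sqrt2}\Bigl(\ket{\bot}-\sum_y\sqrt{q_{xy}}\,\ket{y}\Bigr).
\end{equation}
Here $\bot\notin S$ is a blank symbol. The unitary $U$ is its own inverse and
maps $\ket{x}\ket{\bot}$ to $\ket{x}\sum_y\sqrt{q_{xy}}\ket{y}$, as is usual for
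quantum walks \cite{Szegedy}.

Some uncertainty about the proposal is indispensable, since for $\eta=0$ no calls
would be needed. The uncertainty assumed here is mild: the density of states is
known in advance to within a factor $1+\eta$.

For a positive measure $\nu$ on $S$, not necessarily normalized, put
$\varphi=\nu/\pi^{(0)}$ and
\begin{equation}
 \E_\nu(u)=\frac12\sum_{x,y}c_{xy}\min(\varphi_x,\varphi_y)\,(u_x-u_y)^2 .
\end{equation}
This is the Dirichlet form of the Metropolis chain with proposal $P^{(0)}$ in the
``umbrella'' ensemble $\nu$ \cite{umbrella}. Our main step is to show that the
existence of any fast sampler forces a weak Poincar\'e inequality \cite{RW} for
one of these chains.

\head{Proposition.}
Suppose that a sampler has error $\epsilon$ and finite cost $N$. Put
$\Lambda=1+4\sqrt N$ if it is classical, and $\Lambda=1+6N$ if it is quantum.
Then there is a measure $\nu\ge\pi$ of total mass 2 such that
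\begin{equation}\label{main}
 \sd(u)\;\le\;\frac{12\sqrt\epsilon}{\eta}+\Lambda\,\E_\nu(u)^{1/2}
 \qquad\hbox{for all } u\colon S\to[0,1].
\end{equation}

\pf
Run the sampler with $g=0$, and let $\mu$ be the distribution of the states at
which it calls the proposal. In the classical case, $N\mu_x$ is the expected
number of calls at $x$. In the quantum case, defer all measurements to the end,
let $\psi_t$ be the state just before call $t$, let $\mu_{t,x}$ be the squared
norm of its component with $x$ in the first register of (\ref{oracle}), and put
$\mu_x=N^{-1}\sum_t\mu_{t,x}$. (If $N=0$, take $\mu=\pi$.) Set $\nu=\mu+\pi$.

Given $u$, we choose a neighbor as follows. Order $S$ by increasing $\varphi$,
breaking ties arbitrarily, and let $g_{xy}$ be the value of $u$ at the later of
$x$ and $y$. Let $s_x^2=\sum_yp_{xy}(g_{xy}-B_x)^2$. Since $g_{xy}=u_x$ unless
$x$ precedes $y$,
\begin{equation}
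 \sum_x\nu_x\bigl[s_x^2+(B_x-u_x)^2\bigr]
 =\sum_{x,y}c_{xy}\varphi_x(g_{xy}-u_x)^2=\E_\nu(u).
\end{equation}
Writing $\E=\E_\nu(u)$ and using $\nu\ge\mu$ and $\nu\ge\pi$, we obtain
\begin{equation}\label{two}
 \sum_x\mu_xs_x^2\le\E\,,\qquad \sd(u)\le\sd(B)+\E^{1/2}.
\end{equation}

We compare probability measures in the Hellinger metric
$d(a,b)=\|\sqrt a-\sqrt b\|_2$. We use the standard inequalities
$d(a,b)^2\le2\|a-b\|_{\rm TV}$ and
$d(a,b)^2\le{\rm KL}(a\|b)\le\sum(a-b)^2/b$, where KL is relative entropy.
The two targets are far apart, because $1\le w\le2$ gives
\begin{equation}\label{far}
 d(\pi,\pi^g)^2=
 \left\langle\frac{(w-\av w)^2}{\av w\,(\sqrt w+\sqrt{\av w})^2}\right\rangle
 \ge\frac{\eta^2}{16}\var(B).
\end{equation}
The two proposals are close, because (\ref{neighbor}) gives
\begin{equation}\label{close}
 \sum_y\frac{(p_{xy}-q_{xy})^2}{q_{xy}}
 =\sum_y\frac{\eta^2p_{xy}(g_{xy}-B_x)^2}{w_x(1+\eta g_{xy})}
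 \le\eta^2s_x^2\,,
\end{equation}
where the sums run over those $y$ with $p_{xy}>0$.

Let $\lambda$ and $\lambda^g$ be the laws of the output under the two proposals.
For a classical sampler, the log-likelihood ratio of the whole record of a run
is the sum of $\log(p_{xy}/q_{xy})$ over its calls $x\to y$. The terms are bounded
and their expected number is finite, so the relative entropy of the record is
$N\sum_x\mu_x{\rm KL}(p_{x\,\cdot}\|q_{x\,\cdot})$. The output is a function of
the record, in which we include the sampler's own random numbers. Hence, by
(\ref{two}) and (\ref{close}),
\begin{equation}\label{cl}
 d(\lambda,\lambda^g)\le\eta\sqrt{N\E}\,.
\end{equation}

For a quantum sampler, let $U^0$ and $U^g$ be the two oracles. Unit vectors
satisfy $\bigl\|\,\ket v\bra v-\ket{v'}\bra{v'}\,\bigr\|\le\|v-v'\|$. The blocks
of $U^0$ and $U^g$ at $x$ therefore differ in norm by at most
$\sqrt2\,d(p_{x\,\cdot},q_{x\,\cdot})\le\sqrt2\,\eta s_x$. Replace the calls one
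at a time, beginning with the last. The final states then differ by at most
\begin{equation}\label{qu}
 \sum_{t=1}^N\|(U^g-U^0)\psi_t\|
 \le\sqrt2\,\eta\sum_{t=1}^N\Bigl(\sum_x\mu_{t,x}s_x^2\Bigr)^{1/2}
 \le\sqrt2\,\eta N\sqrt\E\,.
\end{equation}
The same estimate holds for controlled calls. It also bounds
$d(\lambda,\lambda^g)$, since the projectors $\Pi_y$ of the final measurement
satisfy $\sum_y(\|\Pi_y\psi\|-\|\Pi_y\psi'\|)^2\le\|\psi-\psi'\|^2$.

Finally, $d(\pi,\pi^g)\le2\sqrt{2\epsilon}+d(\lambda,\lambda^g)$. Combining this
with (\ref{two}), (\ref{far}) and either (\ref{cl}) or (\ref{qu}) gives
(\ref{main}), because $8\sqrt2<12$ and $4\sqrt2<6$.
\done

Step (\ref{cl}) is the usual change of measure for adaptive experiments
\cite{KCG}. Step (\ref{qu}) is the hybrid argument \cite{BBBV}; see
\cite{Belovs} for its Hellinger form. Symmetric perturbations of edge weights
are familiar in the statistics of reversible chains \cite{GW}, and linear
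perturbations of the density of states are used in \cite{partition}. What makes
the present argument work is that the perturbation is fitted to the sampler. On
each edge we put the change at the end from which that edge is less often
proposed.

We can now apply the elementary estimate behind the CPS bound, with the ensemble
$\nu$ in the role of $\pi$. For an interval $I$, let $[t]_I$ be the point of $I$
nearest to $t$.

\head{Theorem 1.}
Let $S$ be finite and let $P^{(0)}$ be any irreducible reversible proposal. Put
$\sigma^2=\var(H)>0$, and let $\kappa=\av{(H-\av H)^4}/\sigma^4$ be the kurtosis.
Every sampler with tolerance $\eta$ and error
$\epsilon\le\eta^2/(2304\,\kappa)$ has
\begin{equation}\label{thm1}
 N\ge\frac{(\sigma-10)_+^2}{280}\quad\hbox{(classical)},\qquad
 N\ge\frac{\sigma-10}{26}\quad\hbox{(quantum)}.
\end{equation}
More generally, let $I$ be any closed interval of length $D>0$, and put
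$\sigma_I=\sd([H]_I)$. If $\epsilon\le(\eta\sigma_I/24D)^2$, then
\begin{equation}\label{thm1b}
 N\ge\frac{(\sigma_I-5)_+^2}{70}\quad\hbox{(classical)},\qquad
 N\ge\frac{\sigma_I-5}{13}\quad\hbox{(quantum)}.
\end{equation}

\pf
Take $\nu$ from the Proposition, and let $G=-\log\varphi$ be its energy relative
to $\pi^{(0)}$. Then $H-G=\log(\nu/\pi)\ge0$. Put $b=\sqrt8/e<1.041$. Since
$z^2e^{-z}\le4/e^2$ for $z\ge0$ and $\nu$ has mass 2,
\begin{align}
 \E_\nu(G)&=\sum_{x,y:\;G_y>G_x}\nu_x\,p_{xy}\,e^{-(G_y-G_x)}(G_y-G_x)^2
   \le b^2,\label{cps}\\
 \av{(H-G)^2}&=\sum_x\nu_x\,e^{-(H_x-G_x)}(H_x-G_x)^2\le b^2.\label{same}
\end{align}
The map $t\mapsto[t]_I$ is a contraction. So (\ref{same}), and then (\ref{main})
with $u=([G]_I-\min I)/D$ together with (\ref{cps}), give
\begin{equation}
 \sigma_I-b\;\le\;\sd([G]_I)\;\le\;\frac{12D\sqrt\epsilon}{\eta}+b\Lambda
 \;\le\;\frac{\sigma_I}2+b\Lambda .
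\end{equation}
Thus $\sigma_I\le4b+8b\sqrt N$ in the classical case, and $\sigma_I\le4b+12bN$ in
the quantum case. This proves (\ref{thm1b}).

For (\ref{thm1}), center $I$ at $\av H$ and take $D=\sigma\sqrt\kappa$. From
$(|z|-D/2)_+\le z^2/(2D)$ we get
$\av{(H-[H]_I)^2}\le\kappa\sigma^4/(4D^2)=\sigma^2/4$. Hence
$\sigma_I\ge\sigma/2$, and $(\eta\sigma_I/24D)^2\ge\eta^2/(2304\,\kappa)$. Now
apply (\ref{thm1b}).
\done

In physical terms, one equilibrium configuration is a thermometer, which reads
the temperature to a relative precision $1/\sigma$. A temperature shift of this
size can be hidden inside the proposal, where one call reveals only of order
$1/\sigma^2$ units of information about it. The sampler must measure the shift
before it can reproduce it. This takes $\sigma^2$ calls at the shot-noise limit
and $\sigma$ calls at the Heisenberg limit. Calling the proposal at atypical
states is of no help: by (\ref{same}), it alters the relevant energy by only
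$O(1)$.

To see whether Theorem~1 can be improved, we need a converse to the Proposition.
It uses umbrella sampling and, in the quantum case, the fast-forwarding method of
Apers and Sarlette \cite{AS}. Below, $C_\epsilon$ denotes a constant depending
only on $\epsilon$, and the upper bounds on the number of calls hold for every
neighbor.

\head{Lemma.}
Let $\nu\ge\pi$ have mass at most 2, let $\Lambda\ge1$ and $\beta\ge0$, and
suppose that
\begin{equation}\label{wp}
 \sd(u)\le\beta+\Lambda\,\E_\nu(u)^{1/2}\qquad\hbox{for all }u\colon S\to[0,1].
\end{equation}
Then for every $\epsilon,\eta\in(0,1]$ there are a classical sampler of cost at
most $C_\epsilon\Lambda^2$ and a quantum sampler of cost at most
$C_\epsilon\Lambda$, each with error $12\beta+\epsilon$.

\pf
Let $K$ be the chain that proposes with $q$ and accepts with probability
$a_{xy}=\frac12\min(1,\varphi_y/\varphi_x)$. It can be run without knowing $g$.
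It is reversible for $\nu'=\nu w$, which has mass at most 4, and its spectrum
lies in $[0,1]$. Write $(\cdot,\cdot)$ for the inner product of $\ell^2(\nu')$.
The edge weights of a neighbor are at least $c_{xy}$, so
$\E_\nu(u)\le2(u,(1-K)u)$.

Put $\rho=\pi/\nu\le1$. Let $h=\rho/w$ in the classical case and
$h=\rho/\sqrt w$ in the quantum case. In both cases $\rho/2\le h\le1$ and
$(h,h)\le1$. Let $t=\lceil(24\Lambda/\epsilon)^2\rceil$ and $f=K^th$, so that
$0\le f\le1$. Since $z^{2t}(1-z)\le1/(2t)$ on $[0,1]$, we have
$\E_\nu(f)\le1/t$. Moreover
\begin{equation}\label{mean}
 \av f_{\pi^g}=\frac{(\rho,K^th)}{\av w}\ge\frac{(\rho,K^t\rho)}{2\av w}
 \ge\frac{(\rho,1)^2}{2\av w\,(1,1)}\ge\frac18\,,
\end{equation}
because $K^t$ is positive semidefinite and $(\rho,1)=\av w\ge1$. Using
$\pi^g\le2\pi$ and (\ref{wp}), we conclude that
\begin{equation}
 \zeta\equiv\frac{\sd_{\pi^g}(f)}{\av f_{\pi^g}}
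 \le8\sqrt2\,\bigl(\beta+\Lambda t^{-1/2}\bigr)\le12\beta+\frac\epsilon2\,.
\end{equation}

The classical sampler starts from $\pi$, makes $t$ steps of $K$, and outputs the
final state $x$ with probability $\rho_x$; otherwise it starts again. One attempt
outputs $x$ with probability $\pi_xw_xf_x$, so by (\ref{mean}) it succeeds with
probability at least $1/8$. The output has law $\pi^gf/\av f_{\pi^g}$, which is
within $\zeta/2$ of $\pi^g$. The expected number of calls is at most $8t$.

For the quantum sampler we use the coined Metropolis walk
\cite{Szegedy,Lemieux}. One call implements the isometry
\begin{equation}
 J\ket x=\ket x\sum_y\sqrt{q_{xy}}\,\ket y
 \bigl(\sqrt{a_{xy}}\,\ket1+\sqrt{1-a_{xy}}\,\ket0\bigr).
\end{equation}
Let $X$ exchange $\ket{x}\ket{y}\ket{1}$ with $\ket{y}\ket{x}\ket{1}$ for
$x,y\in S$, and fix all other basis vectors. Then $\Delta=J^\dagger XJ$ has
entries $(K_{xy}K_{yx})^{1/2}$, so $\Delta(\sqrt{\nu'}\,u)=\sqrt{\nu'}\,Ku$.
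Fast-forwarding \cite{AS} rests on the identities
\begin{equation}
 J^\dagger[(2JJ^\dagger-1)X]^jJ=T_j(\Delta),\qquad
 \Delta^t={\bf E}\,T_{|Z|}(\Delta),
\end{equation}
where $T_j$ is the Chebyshev polynomial and $Z$ is a sum of $t$ independent fair
signs. Replacing $|Z|$ by $\min(|Z|,\ell)$ changes the average by at most
$4e^{-\ell^2/2t}$ in norm, and a control register implements the resulting convex
combination. Thus $C_\epsilon\sqrt t$ calls suffice to apply, on a flagged branch,
an operator within $\epsilon/64$ of $\Delta^t$.

Prepare on a flagged branch the known vector $\pi/\sqrt\nu=\sqrt{\nu'}\,h$, whose
norm is at most 1. Apply the operator just described, and then multiply the
amplitude of $x$ by $\sqrt{\rho_x}$, using one more flag. The successful branch is
within $\epsilon/64$ of $\sqrt{\pi w}\,f$, whose norm is at least $1/8$ by
(\ref{mean}). So success has probability at least $1/256$, and the normalized
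state is then within $\epsilon/4$ of
$\sqrt{\pi^g}\,f/\av{f^2}_{\pi^g}^{1/2}$. The trace distance from this last state
to $\sqrt{\pi^g}$ is $(1-\av f^2_{\pi^g}/\av{f^2}_{\pi^g})^{1/2}\le\zeta$. Make
$\lceil256\log(4/\epsilon)\rceil$ attempts and measure the first successful one,
with an arbitrary output if all fail. The error is at most $\zeta+\epsilon/2$.
\done

\head{Theorem 2.}
Let $\pi^{(0)}$ be uniform on the finite set $S$, and let $H$ be arbitrary. There
is a symmetric irreducible proposal, depending only on the order of the energies,
such that for all $\epsilon,\eta\in(0,1]$ there are samplers with error
$\epsilon$ and
\begin{equation}
 N\le C_\epsilon\,[1+\var(H)]\quad\hbox{(classical)},\qquad
 N\le C_\epsilon\,[1+\var(H)]^{1/2}\quad\hbox{(quantum)}.
\end{equation}

\pf
Number the states $1,\dots,n$ by increasing energy, so that $\pi_x$ is
nonincreasing. Divide them into shells $S_j=\{x\colon2^j\le x<2^{j+1}\}$, of which
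only the last can be incomplete. For $x\in S_j$ and $y\in S_{j-1}$ put
$p_{xy}=p_{yx}=2^{-j-1}$, and let all other off-diagonal entries vanish. The
off-diagonal entries in a row sum to at most $\frac14+\frac12$, and we put the
remainder on the diagonal.

Let $\alpha=\epsilon^2/1152$ and $W=\sd(H)/\sqrt\alpha$. Call $x$ typical if
$|H_x-\av H|\le W$. By Chebyshev's inequality the other states have mass at most
$\alpha$. Let $r$ be the last state with $H_r\le\av H+W$, and let $S_{j_1}$ be its
shell. A typical state has $\pi_x\le e^{2W}\pi_r\le e^{2W}2^{-j_1}$. Put
\begin{equation}
 m=\lceil\log_2(2e^{2W}/\alpha)\rceil,\qquad
 j_0=\max(0,j_1-m),\qquad L=j_1-j_0+1 .
\end{equation}
If $j_0>0$, the shells up to $S_{j_0}$ contain fewer than $2^{j_0+1}$ states, and
the typical ones among them have mass at most $\alpha$. The shells beyond
$S_{j_1}$ contain no typical state. Let $F$ consist of the shells beyond
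$S_{j_1}$ together with, if $j_0>0$, the shells up to $S_{j_0}$. Then
$\pi(F)\le2\alpha$.

Define $\nu_x=\pi_x+2^{-j}/L$ for $x\in S_j$ with $j_0\le j\le j_1$, and
$\nu_x=\pi_x$ elsewhere. This measure has mass at most 2. (The added term is a
truncated form of the ensemble of Hesselbo and Stinchcombe \cite{HS}.) Let
$u\colon S\to[0,1]$, let $\bar u_j$ be its unweighted mean over $S_j$, and write
$\E=\E_\nu(u)$. For $j_0<j\le j_1$, $x\in S_j$ and $y\in S_{j-1}$ we have
$\nu_x\le\nu_y$. Jensen's inequality therefore gives
\begin{equation}
 4\E\ge\sum_{j_0<j\le j_1}\;\sum_{x\in S_j}\nu_x\,(u_x-\bar u_{j-1})^2 .
\end{equation}
Keep in turn each of the two terms in $\nu_x$. Since the shells before $S_{j_1}$
are complete, we find
\begin{equation}
 \sum_{j_0<j\le j_1}\;\sum_{x\in S_j}\pi_x(u_x-\bar u_{j-1})^2\le4\E,\qquad
 \sum_{j_0<j<j_1}(\bar u_j-\bar u_{j-1})^2\le4L\E .
\end{equation}
By the second inequality and Cauchy--Schwarz,
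$|\bar u_{j-1}-\bar u_{j_0}|\le2L\sqrt\E$ for $j_0<j\le j_1$. On $F$ we have
$|u-\bar u_{j_0}|\le1$. If $j_0=0$, then $u=\bar u_0$ on the single state of
$S_0$. Hence
\begin{equation}
 \sd(u)\le\av{(u-\bar u_{j_0})^2}^{1/2}\le\sqrt{2\alpha}+(2L+2)\sqrt\E\,.
\end{equation}
Here $12\sqrt{2\alpha}=\epsilon/2$ and $L\le m+1\le C_\epsilon[1+\sd(H)]$. The
Lemma, applied with $\epsilon/2$, completes the proof.
\done

Thus, for uniform $\pi^{(0)}$, fixed tolerance, bounded kurtosis, a small fixed
error and large $\var(H)$, the least cost over all proposals and all samplers has
exactly the order $\var(H)$ classically and $\var(H)^{1/2}$ on a quantum computer.
Theorem~2 counts calls only. Its proposal presupposes a ranking of the states,
and its purpose is to show that the order of Theorem~1 cannot be raised.

In the following examples $\eta$ is fixed, the kurtoses in question are assumed
bounded, and $\epsilon$ is a sufficiently small constant.

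\bigskip

{\bf Example 1.} {\em Single-spin flips.}
Let $P^{(0)}$ flip one of $V$ Ising spins, chosen at random, and let $H$ be any
Hamiltonian. With $\var(H)=VC_h$, Theorem~1 gives $N\gtrsim VC_h$ classically and
$N\gtrsim(VC_h)^{1/2}$ on a quantum computer. For independent spins in a fixed
nonzero field both orders are attained: the Metropolis gap is at least $1/V$, so
(\ref{wp}) holds with $\nu=\pi$, $\beta=0$ and $\Lambda=\sqrt V$.

The Proposition also accepts other trial functions. The magnetization $\cal M$
has $\E_\nu({\cal M})\le4$ for every $\nu$ of mass 2. Truncating $\cal M$ as in
the proof of Theorem~1 gives $\Lambda\ge\sd({\cal M})/8$. With
$\var({\cal M})=V\chi$, the susceptibility bound recalled in
\cite[Example 1]{CPS} therefore extends to every sampler built on this proposal.
It reads $N\gtrsim V\chi$ classically and $N\gtrsim(V\chi)^{1/2}$ on a quantum
computer.

\bigskip

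{\bf Example 2.} {\em Cluster moves as proposals.}
CPS consider a Potts model with mixed couplings, in which Swendsen--Wang moves for
the ferromagnetic part serve as proposals and $H$ is the antiferromagnetic part.
They expect $\var(H)\sim J_{\rm af}^2VC_h$. Granting this scaling, Theorem~1 shows
that a classical sampler needs at least this order of cluster updates, however it
combines them. Annealing in $J_{\rm af}$, exchanging replicas or resampling a
population cannot lower the order of the total number of updates below this bound.

\bigskip

{\bf Example 3.} {\em Two coexisting phases.}
Let $\pi^{(0)}$ be uniform, and let $H$ take two values a large distance $W$
apart, each with probability $\frac12$ under $\pi$. Then $\kappa=1$ and
$\var(H)=W^2/4$. In any Metropolis chain for $\pi$ with a symmetric proposal, the
equilibrium flux from the lower level to the upper one is at most $e^{-W}/2$. Its
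spectral gap is therefore at most $2e^{-W}$, and the CPS bound is exponentially
far from the truth. For general samplers, by contrast, Theorems~1 and~2 show that
the least cost is of order $W^2$ classically and $W$ on a quantum computer. At a
first-order transition $W$ is proportional to $V$. The cost $V^2$ of an ideal
multicanonical random walk \cite{BN} is thus the best possible for a classical
sampler in our sense.

\bigskip

We end with two remarks. First, the Proposition and the Lemma can be combined
without mentioning the energy. Fix any reversible $P^{(0)}$, any $H$ and
$\epsilon\in(0,1]$, and put $\epsilon'=145\sqrt\epsilon/\eta$. A quantum sampler
with cost $N$ and error $\epsilon$ then yields a classical umbrella sampler with
cost $C_\epsilon(1+N^2)$ and error $\epsilon'$. A classical sampler with cost $N$
and error $\epsilon$ yields a quantum one with cost $C_\epsilon(1+\sqrt N)$ and
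error $\epsilon'$. (Use the Lemma with $\beta=12\sqrt\epsilon/\eta$ and with
$\sqrt\epsilon$ in place of $\epsilon$.) Up to this loss of accuracy, the quantum
speedup in our model is exactly quadratic on every instance.

Second, the lower bounds say nothing about algorithms that look inside the box,
for example by evaluating the transition probabilities or by relying on an exact
formula for $\pi^{(0)}$. They show that an algorithm which is to beat the
specific-heat bound must exploit something about its proposal beyond detailed
balance and approximate knowledge of its weights.

\end{document}
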